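\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\eps}{\epsilon}

\begin{document}

\title{Greedy Reconstruction of Integers from Pairwise Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much does the set of pairwise distances reveal about a set of integers? Jaganathan and Hassibi showed that, with high probability, a random set of $O(n^{1/2-\eps})$ integers from $\{0,\dots,n-1\}$ can be recovered from its distances in polynomial time, up to shift and reversal.

We give a short, self-contained proof of their theorem. The algorithm reads the distances once, in decreasing order, and keeps each one that is compatible with those already kept. The analysis uses one counting lemma and Chebyshev's inequality. It also shows that every integer set with the same distances is a shift or reversal of the original, and it applies unchanged up to sparsity $o(\sqrt n/\log^2 n)$.
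\end{abstract}

\section{Introduction}

The pairwise distance set of a finite set of integers $V$ is
\[
W=\{|v-v'| : v,v'\in V\},
\]
with no record of multiplicities. For instance, $V=\{3,7,16,18,28\}$ gives
\begin{equation}\label{example}
W=\{0,2,4,9,10,11,12,13,15,21,25\}.
\end{equation}
The task is to compute $V$ from $W$. All the shifts and reversals $c\pm V$ share one distance set, so any of them counts as a correct answer. The problem has two classical sources.

\subsection{Phase Retrieval}

The Fourier magnitude of a signal carries the same information as its autocorrelation. If the signal is supported on $V$ and no cancellation occurs, the autocorrelation is supported on $W\cup(-W)$. Passing from $W$ to $V$ therefore locates the nonzero entries of the signal \cite{patt,fienup,joh}.

\subsection{Computational Biology}

In a partial digest experiment, copies of a DNA strand are cut at some of their restriction sites and the fragments are measured. The sites play the role of $V$ and the observed lengths that of $W$. When multiplicities are also given, this is the turnpike problem, surveyed in \cite{dakic}.

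\section{Contributions}

Skiena, Smith and Lemke \cite{skiena} solve the turnpike problem by backtracking, placing the largest distances first. Their method uses multiplicities. It is fast for points in general position but exponential in the worst case \cite{zhang}.

The recovery theorem for sparse random sets is due to Jaganathan and Hassibi \cite{jh}. They find logarithmically many points of the set through a graph of uniquely represented differences. They then remove false candidates by intersecting translates of $W$, a device that also appears in \cite{fienup}. Their proof has eight lemmas. It estimates moments of order statistics, bounds probabilities conditioned on the values of order statistics, and imports a distinct-distance property from \cite{allerton}. The later version with Oymak \cite{joh} keeps the graph and intersection steps and assumes that the sparsity grows with $n$. Novikov and White \cite{nw} avoid the graph step in dimension two and higher, by projecting in several directions.

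We keep three ideas from \cite{jh}: orienting the set by the two largest distances, testing candidates against logarithmically many known points, and bounding the errors by a first moment. The greedy rule is not new either. Algorithm \ref{algo} is essentially the noiseless case of the rule of Baechler et al.\ \cite{baechler}, with ties broken in favor of the largest candidate. Their analysis is approximate and concerns noisy real locations.

What we contribute is the proof, which rests on two observations.
\begin{enumerate}[(i)]
\item Near the two ends of the set, three known points already reject every false candidate. This removes the graph step.
\item The points used for testing lie in two short intervals that are fixed in advance. An error then forces $V$ to contain a solution of a triangular linear system. One count of such solutions, of a kind standard for random sets of integers (see, e.g., \cite{rr}), replaces all the conditional estimates and the distinct-distance property.
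\end{enumerate}
No result from the cited papers is used below.

\section{Main Result}

Let $W=\{w_0<w_1<\dots<w_{K-1}\}$ be the pairwise distance set of $V$. A \emph{realization} of $W$ is any set of integers, of any size, whose pairwise distance set is $W$.

\begin{thm}[Main Result]\label{main}
Let $\eps,\delta>0$, and suppose that
\begin{enumerate}[(i)]
\item $V$ is a uniformly random $k$-element subset of $\{0,1,\dots,n-1\}$,
\item $1\le k=O(n^{1/2-\eps})$,
\item $n$ is large enough in terms of $\eps$, $\delta$ and the constant in (ii).
\end{enumerate}
Then, with probability greater than $1-\delta$, the sets $c\pm V$ are the only realizations of $W$, and Algorithm \ref{algo} returns one of them. The algorithm receives only $W$, and its running time is bounded by a fixed polynomial in $K$ and $\log n$.
\end{thm}

In place of (ii), the proof needs only $1\le k=o(\sqrt n/\log^2 n)$. In place of (i), it needs only that, for all $S\subseteq\{0,\dots,n-1\}$,
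\begin{equation}\label{model}
\Pr\{S\subseteq V\}\le (k/n)^{|S|},\quad\text{with equality when } |S|=1.
\end{equation}
It therefore also covers the model in which each integer is included independently with probability $k/n$.

We first fix the shift and the reversal. If $K\le2$, every realization is a shift of $W$ and the algorithm returns $W$. So assume $K\ge3$, and put
\[
L=w_{K-1},\qquad T=\{0,\,w_{K-2},\,L\}.
\]
In any realization, the second largest distance is attained by a pair that includes an end point. Move that end point to $0$, reversing the set if it is the right end point. The resulting set $U$ satisfies
\[
T\subseteq U\subseteq W.
\]
Call a realization with this property \emph{normalized}, and fix a normalized $U$ of the form $c\pm V$. We must show that the algorithm returns $U$ and that no other normalized realization exists.

\section{Theory}

Let $D=W\cup(-W)$, which is the set of signed differences of every realization. The analysis uses two integers $\ell$ and $t\ge2$, chosen in Section \ref{proofs}. An integer $x\in[0,L]$ is \emph{outer} if $x\ge\ell$ or $L-x\ge\ell$, and \emph{inner} otherwise. Note that two integers of $[0,L]$ at distance at least $\ell$ are both outer.

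We will see that $U$ has the following properties with high probability.
\begin{enumerate}[(A)]
\item If $\ell>0$, then $U$ has at least $t$ elements that are $\ge\ell$.
\item If $p,q,p',q'$ are outer elements of $U$, not necessarily distinct, and $p+q-p'-q'\in D$, then $\{p,q\}$ meets $\{p',q'\}$.
\item For each integer $x\in[0,L]$, fewer than $t$ outer elements $a$ of $U$ admit a representation $x-a=b-c$ with $b,c\in U$ and $c\ne a$.
\end{enumerate}
Assume them for the rest of this section. By (A), the three elements of $T$ are outer.

\subsection{Boundary Step}

An outer candidate only needs to be tested against $T$.

\begin{lem}\label{boundary}
If $x$ is outer and $x-s\in D$ for all $s\in T$, then $x\in U$.
\end{lem}
\begin{proof}
Choose $p\in\{0,L\}$ with $|x-p|\ge\ell$, and write $x-p=q-c$ with $q,c\in U$. Both $q$ and $c$ are outer. Since $|T|=3$, there is an $s\in T\setminus\{p,q\}$. Now $p+q-c-s=x-s\in D$, so (B) gives $c\in\{p,q\}$. Hence $x=p+q-c\in\{p,q\}\subseteq U$.
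\end{proof}

\subsection{Interior Step}

An inner candidate only needs to be tested against the $t$ largest points.

\begin{lem}\label{interior}
If $x$ is inner, then among the $t$ largest elements of $U$ there is an outer element $a>x$ such that $x-a=b-c$ with $b,c\in U$ forces $b=x$. In particular, $x-a\in D$ implies $x\in U$.
\end{lem}
\begin{proof}
We have $\ell>x\ge0$, so the $t$ largest elements of $U$ are $\ge\ell$ by (A). By (C), one of them, $a$, admits no representation with $c\neq a$.
\end{proof}

\section{Algorithm}

\begin{algorithm}[H]
\caption{Greedy Integer Recovery}
\label{algo}
\textbf{Input:} A pairwise distance set $W$\\
\textbf{Output:} A set $\hat U\subseteq W$
\begin{enumerate}[1.]
\item Start with $\hat U=\emptyset$.
\item For each $w\in W$ in decreasing order, add $w$ to $\hat U$ if $u-w\in W$ for all $u\in\hat U$.
\end{enumerate}
\end{algorithm}

After sorting $W$, the algorithm makes at most $K^2$ membership tests, each a binary search among integers smaller than $n$. As $K\le|V|^2$, this is polynomial time in $|V|$ and $\log n$. Lemma \ref{greedy} proves that the output is correct, and Lemma \ref{unique} that the solution is unique. Lemmas \ref{count} and \ref{likely} supply the probability estimate.

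\section{Proof of Main Theorem}\label{proofs}

\begin{lem}\label{greedy}
If (A)--(C) hold, Algorithm \ref{algo} returns $U$.
\end{lem}
\begin{proof}
Recall that $U\subseteq W$. Suppose inductively that $\hat U=\{u\in U:u>w\}$ when $w$ is examined. If $w\in U$, it is accepted. If $w\notin U$, then $w<w_{K-2}$, so $w_{K-2},L\in\hat U$, and also $w-0\in D$. Thus $w$ is rejected, by Lemma \ref{boundary} if it is outer and by Lemma \ref{interior} if it is inner.
\end{proof}

\begin{lem}\label{unique}
If (A)--(C) hold, every normalized realization $U'$ equals $U$.
\end{lem}
\begin{proof}
Since $T\subseteq U'$, Lemma \ref{boundary} puts every outer element of $U'$ in $U$. Conversely, let $x\in U$ be outer. Choose $p\in\{0,L\}$ with $|x-p|\ge\ell$, and write $x-p=q-c$ with $q,c\in U'$. These two points are outer, so they lie in $U$. The pairs $\{p,q\}$ and $\{c,x\}$ have equal sums, so they meet by (B) and therefore coincide. Hence $x\in\{p,q\}\subseteq U'$.

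Thus $U$ and $U'$ have the same outer elements. For inner $x$, the element $a$ of Lemma \ref{interior} is therefore in both sets. If $x\in U'$, then $x-a\in D$, so $x\in U$. This proves $U'\subseteq U$. If $x\in U$, then $x-a=b-c$ for some $b,c\in U'\subseteq U$, so $x=b\in U'$.
\end{proof}

It remains to show that (A)--(C) are likely. With natural logarithms, set
\[
t=3\lceil\log n\rceil,\qquad h=\lceil 2tn/k\rceil,\qquad \ell=n-2h,\qquad m=12t,
\]
and let $I$ consist of the $y\in\{0,\dots,n-1\}$ with $y<2h$ or $y\ge n-2h$. Then $|I|k/n\le 4hk/n\le m$. An element of $V$ at distance at least $\ell$ from an end point of $V$ lies in $I$. So the outer elements of $U$ come from elements of $V\cap I$. (For small $k$ we have $\ell\le0$; every point is then outer and $I$ is the whole range.)

Below, an equation \emph{contains} an unknown if its coefficient there is nonzero.

\begin{lem}\label{count}
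Fix a list of $r$ linear equations in which at most $j$ of the unknowns are marked. Suppose that each equation contains at most two unmarked unknowns, and contains some unknown that no earlier equation contains. Then the probability that the system has a solution in distinct elements of $V$, with the marked unknowns in $I$, is at most $m^j(k^2/n)^r$.
\end{lem}
\begin{proof}
Discard any unknown contained in no equation. In each equation, choose as pivot one of the unknowns appearing there for the first time, taking an unmarked one if possible. Each equation then introduces at most one unmarked non-pivot. So there are $\alpha\le j$ marked and $\beta\le r$ unmarked non-pivots. Their values determine the pivots one after another, which leaves at most $|I|^\alpha n^\beta$ possible solutions. By \eqref{model} and the union bound, the probability is at most
\[
|I|^\alpha n^\beta\Big(\frac kn\Big)^{\alpha+\beta+r}\le m^\alpha k^\beta\Big(\frac kn\Big)^r\le m^j\Big(\frac{k^2}n\Big)^r. \qedhere
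\]
\end{proof}

To allow repeated values, we specify which unknowns are equal and merge them, marking a merged unknown if any of its members is marked. For $d$ unknowns there are at most $d^d$ such \emph{patterns}.

\begin{lem}\label{likely}
Let $\eta=m^4k^2/n$. Properties (A), (B) and (C) fail with probability at most $4/t$, $6^6\eta$ and $n\eta^{t/3}$ respectively.
\end{lem}
\begin{proof}
(A) Suppose $\ell>0$, and consider the blocks $[0,h)$ and $[n-h,n)$. By \eqref{model}, the number $N$ of elements of $V$ in a given block has mean $\mu=hk/n\ge2t$, and $E[N(N-1)]\le\mu^2$. Its variance is thus at most $\mu$, and Chebyshev's inequality gives $\Pr\{N<t\}\le4/\mu\le2/t$. Points in different blocks are more than $\ell$ apart. So if both blocks contain at least $t$ elements of $V$, then (A) holds in either orientation.

\medskip
(B) If (B) fails, then undoing the shift and reversal gives $p,q,p',q'\in V\cap I$ and $b,c\in V$ with
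\[
p+q-p'-q'=b-c,\qquad \{p,q\}\cap\{p',q'\}=\emptyset.
\]
Mark $p,q,p',q'$ and merge equal unknowns. The absolute values of the coefficients sum to $4$ on the left and to at most $2$ on the right, so some unknown does not cancel. Lemma \ref{count}, with $r=1$ and $j=4$, bounds the probability by $\eta$ for each of at most $6^6$ patterns.

\medskip
(C) If (C) fails, then for some $x\in\{0,\dots,n-1\}$ there are $t$ distinct elements $a\in V\cap I$, each with a triple $(a,b,c)\in V^3$ such that $a+b-c=x$ and $c\ne a$. A triple uses at most three values. We can therefore select $r=t/3$ of these triples in turn so that each $a_i$ differs from all entries of the earlier triples. This gives a system
\[
a_i+b_i-c_i=x\qquad(1\le i\le r).
\]
Mark $a_1,\dots,a_r$ and merge equal unknowns. Since $c_i\neq a_i$, the unknown $a_i$ has coefficient $1$ or $2$ in the $i$th equation, and it is absent from the earlier ones. So Lemma \ref{count} applies with $j=r$. Summing over the $n$ values of $x$ and at most $t^{3r}$ patterns bounds the probability by
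\[
n\,t^{3r}m^r(k^2/n)^r\le n\eta^r. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We have $\eta=O(k^2\log^4n/n)\to0$. Once $\eta\le e^{-2}$, Lemma \ref{likely} shows that (A)--(C) all hold except with probability at most
\[
\frac4t+6^6\eta+\frac1n,
\]
which is less than $\delta$ for large $n$. Lemmas \ref{greedy} and \ref{unique} finish the proof.
\end{proof}

\section{Numerical Example}

On the set $W$ of \eqref{example}, Algorithm \ref{algo} first accepts $25$ and $21$. It then continues as follows, stopping each test at the first distance not in $W$.
\begin{center}
\begin{tabular}{r|l|l}
$w$ & Distances to accepted points & Decision\\ \hline
15 & 10, 6 & reject\\
13 & 12, 8 & reject\\
12 & 13, 9 & accept\\
11 & 14 & reject\\
10 & 15, 11, 2 & accept\\
9 & 16 & reject\\
4 & 21, 17 & reject\\
2 & 23 & reject\\
0 & 25, 21, 12, 10 & accept
\end{tabular}
\end{center}
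The output is $\{0,10,12,21,25\}=28-V$.

\end{document}
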